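# Quantum Gram-Schmidt Processes without Oracles and Their Optimal Copy Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known quantum versions of the Gram-Schmidt process assume coherent access to circuits that prepare the input vectors. In this work, we ask how well $r$ unknown states can be orthonormalized when only $n$ copies of each are available. We show that the optimal infidelity is, to leading order, exactly
$$\frac1n\sum_{k=1}^{r-1}\operatorname{Tr}C_k^{-1},$$
where $C_k$ is the Gram matrix of the first $k$ states. A single efficient algorithm attains this value in every dimension without estimating any overlap, and no quantum channel improves on it in any neighborhood of any input. For $r\ge3$ states whose Gram matrix has least eigenvalue at least $\gamma$, we show that $\Theta(r^2/(\gamma\epsilon))$ copies of each state are necessary and sufficient for infidelity $\epsilon$. The algorithm grows a Young diagram and outputs the registers that open new rows. The lower bound charges a channel for the antiholomorphic derivative of its target. As applications, we obtain an exact implementation of adaptive row sampling and a one-sided test for membership in a row space.

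## I. Introduction

Orthonormalization is a basic step in linear algebra, and several quantum algorithms now perform it on amplitude-encoded vectors. Zhang, Hsieh, Liu and Tao [1] introduced a quantum Gram-Schmidt process (QGSP) to read out states in the row space of a low-rank matrix. They estimate the Gram matrix of the selected rows by Hadamard tests and build each orthonormal state as a linear combination of unitaries. The later procedures of Cook [2] and of Li and Liu [3] are also formulated with state-preparation oracles.

Such oracles are a strong resource. Indeed, Ref. [1] accesses the state to be read out only through copies, since that state may come from a post-selected computation. The vectors to be orthonormalized may have the same origin, or they may be sent by another party. In that case the method above does not start. Copies carry no global phase, so neither the entries of the Gram matrix nor a prescribed linear combination of the inputs is defined. The Gram-Schmidt states themselves, however, remain well defined. It is therefore natural to ask whether they can be prepared from copies, and at what cost.

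Sharp answers are known in the smallest cases. For two qubit states, the second Gram-Schmidt state is the orthogonal complement of the first input. Preparing it is the universal NOT problem, whose optimal infidelity from $n$ copies is $1/(n+2)$ [4]. Variants use prior information [5] or replace NOT by transposition [6]. Also, $n$ copies of one state allow a projective measurement onto that state with one-sided error $1/(n+1)$ [7].

For more states, we are aware only of general-purpose tools. Tomography has a cost that grows with the dimension. Density-matrix exponentiation [8], which also underlies the quantum emulator [9], avoids this but uses $\Theta(T^2/\epsilon)$ copies for evolution time $T$ [10]. Resolving the span of $k$ states through their uniform mixture takes $T$ of order $k/\gamma$, where $\gamma$ is the least eigenvalue of the Gram matrix. Along that route, a single projection already costs order $k/(\gamma^2\epsilon)$ copies of each state.

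In this work, we determine both the worst-case copy complexity and the exact leading constant. Let $a=(|a_1\rangle,\dots,|a_r\rangle)$ be linearly independent unit vectors in $\mathbb C^d$, with $r\ge2$. Denote by $S_k$ the span of the first $k$ vectors, by $\Pi_k$ the projector onto $S_k$, and by $C_k$ their Gram matrix. The Gram-Schmidt states are
$$|t_\ell\rangle=\frac{(I-\Pi_{\ell-1})|a_\ell\rangle}{Z_\ell},\qquad Z_\ell^{-2}=(C_\ell^{-1})_{\ell\ell}.\tag{1}$$
For a channel $\mathcal E$ that receives $n$ copies of each input, define
$$\mathrm{err}(\mathcal E,a)=1-\langle\theta|\,\mathcal E\Big(\bigotimes_{i=1}^r|a_i\rangle\langle a_i|^{\otimes n}\Big)|\theta\rangle,\qquad|\theta\rangle=|t_1\rangle\cdots|t_r\rangle.\tag{2}$$
Let $\mathcal A_\gamma$ be the set of inputs with $\sigma_{\min}(C_r)\ge\gamma$. We have the following worst-case result.

**Theorem 1 (Informal).** *For $r\ge3$ and every $d\ge r$, error $\epsilon$ on all of $\mathcal A_\gamma$ requires $n=\Theta(r^2/(\gamma\epsilon))$ copies of each state. It can be achieved with $\mathrm{poly}(r,1/\gamma,1/\epsilon,\log d)$ gates.*

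*Main Result.* The leading constant is
$$\Gamma(a)=\sum_{k=1}^{r-1}\operatorname{Tr}C_k^{-1}.\tag{3}$$

**Theorem 2.** *Fix $r\ge2$ and $\gamma>0$. As $n\to\infty$, Algorithm 1 has error at most $(1+o(1))\Gamma(a)/n$, uniformly in $d$ and in $a\in\mathcal A_\gamma$. For every $d\ge r$ and every nonempty open set $U$ of inputs contained in $\mathcal A_\gamma$,*
$$\lim_{n\to\infty}\;n\,\inf_{\mathcal E}\,\sup_{a\in U}\mathrm{err}(\mathcal E,a)=\sup_{a\in U}\Gamma(a).\tag{4}$$

The trace of the inverse Gram matrix appears in Ref. [1] as a convenient bound on $\sigma_{\min}^{-1}(C_k)$. Theorem 2 gives it an operational meaning. For $r=2$ we have $\Gamma=1$, which is the universal NOT rate. The last vector never enters $\Gamma$, however close it is to the span of the others.

Several of our tools come from earlier work. The algorithm uses weak Schur sampling [11], applied to one register at a time as in Ref. [12]. O'Donnell and Wright [13] used the number of rows of the measured diagram to test the rank of a mixed state. Extracting a register that belongs to a chosen row is the idea behind optimal purity amplification [14, 15], where the target is an eigenvector of one mixed state. The lower bound applies the integration-by-parts identity of Hörmander's $L^2$ method [16] in the manner of the van Trees inequality [17]. Its physical antecedent is the noise of phase-conjugating amplifiers [18].

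Applications are discussed in Section III. We first describe the algorithm and the lower bound.

## II. Orthonormalization Framework

We use the following standard facts about Schur-Weyl duality [19, 20]. For a set $\mathcal I$ of $N$ registers, let $P^{\mathcal I}_\lambda$ be the isotypic projector of the permutation action labeled by the partition $\lambda\vdash N$. We call the outcome of the projective measurement $\{P^{\mathcal I}_\lambda\}$ the *shape* of $\mathcal I$.

* Each $P_\lambda^{\mathcal I}$ is a linear combination of permutations of $\mathcal I$ and commutes with all of them.
* If $\mathcal I\subset\mathcal J$, the two shape measurements commute, and the shape of $\mathcal I$ is contained in that of $\mathcal J$.
* Registers supported in a common $k$-dimensional subspace have a shape with at most $k$ rows.
* Generalized phase estimation implements the measurement to accuracy $\delta$ with $\mathrm{poly}(N,\log d,\log(1/\delta))$ gates [11, 20].

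### A. Basis Generation

Suppose that a pool of registers lies in $S_{\ell-1}$, and add copies of $|a_\ell\rangle$ to it. An $\ell$-th row can appear only because of their components along $|t_\ell\rangle$. Algorithm 1 outputs the register that makes this row appear.

> **Algorithm 1.** Gram-Schmidt process from copies
>
> **Input:** $n$ copies of each of $|a_1\rangle,\dots,|a_r\rangle$.
> **Output:** $r$ registers approximating $|t_1\rangle\cdots|t_r\rangle$.
>
> Start with an empty pool. For $\ell=1,\dots,r$:
> 1. Measure the shape $\mu$ of the pool.
> 2. Add copies of $|a_\ell\rangle$ to the pool one at a time, measuring its shape after each addition. Stop when the shape has $\ell$ rows or all $n$ copies have been added.
> 3. Remove the register added last and return it as output $\ell$.
> 4. Add the unused copies of $|a_\ell\rangle$ to the pool.

The algorithm needs no information about the Gram matrix. Since its measurement operators are combinations of permutations, the pool and the earlier outputs lie *exactly* in $S_{\ell-1}$ at the start of round $\ell$. Earlier rounds disturb the state of the pool, but they never move it out of this subspace.

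The quality of a pool is measured by a function of its shape. For a partition $\lambda$, padded with zeros if necessary, define
$$q_k(\lambda)=1-\prod_{j=1}^k\Big(1-\frac1{h_j}\Big),\qquad h_j=\lambda_j+k-j+1,\qquad H_k(\lambda)=\frac1{q_k(\lambda)}.\tag{5}$$
The next lemma relates $q_k$ to the error of a register whose box lands in row $k+1$. We write $\nu+\mathbf e_j$ for $\nu$ with a box added to row $j$. The proof is given in Appendix A.

**Lemma 1.** *Let $S$ be a $k$-dimensional subspace with projector $\Pi$, and let $|t\rangle\perp S$ be a unit vector. Consider registers $\mathcal I\cup\{o\}$, each with state space $S\oplus\mathbb C|t\rangle$. Put*
$$\mathcal N=\sum_{i\in\mathcal I\cup\{o\}}|t\rangle\langle t|_i,\qquad R_\nu=P^{\mathcal I}_\nu\,P^{\mathcal I\cup\{o\}}_{\nu+\mathbf e_{k+1}},$$
*where $R_\nu=0$ if $\nu+\mathbf e_{k+1}$ is not a partition. The operator $\mathcal N$ commutes with $R_\nu$ and with $\Pi_o$, the projector $\Pi$ on register $o$. Moreover:*

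*(a) On the eigenspace $\mathcal N=u$, we have $\|\Pi_oR_\nu\|^2=\|R_\nu\Pi_o\|^2\le u\,q_k(\nu)$.*

*(b) If a unit vector $|\psi\rangle\in S^{\otimes\mathcal I}$ has shape $\nu$, then $\|R_\nu|\psi\rangle|t\rangle\|^2=1-q_k(\nu)$.*

The inverse Gram matrix enters through the distribution of the shape. The following bound holds for all numbers of copies and is proved in Appendix B.

**Lemma 2.** *(a) We have $1\le H_k(\lambda)\le\lambda_k+1$. Adding a box to $\lambda$ increases $H_k(\lambda)$ by an amount in $[0,1]$.*

*(b) Let $\lambda$ be the shape of $\bigotimes_{i\le k}|a_i\rangle^{\otimes n_i}$, where $n_i\ge0$, and put $\eta=\sum_{i\le k}(C_k^{-1})_{ii}/(n_i+1)$. Then*
$$\mathbb E\,q_k(\lambda)\le\eta,\qquad\Pr[H_k(\lambda)\le x]\le e^{-x}\quad\text{for }0<x\le\frac1{6\eta}.\tag{6}$$

These lemmas suggest an error of $\operatorname{Tr}C_{\ell-1}^{-1}/n$ in round $\ell$. Two effects must still be controlled. Unsuccessful additions leave some amplitude along $|t_\ell\rangle$ in the pool, and this amplitude can build up coherently. Also, the pool is no longer a product state once earlier outputs have been removed. Appendix C treats the first effect with a conservation law and the second by returning the outputs to the pool in a thought experiment.

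**Theorem 3.** *If $n\ge10^5\,r\operatorname{Tr}C_r^{-1}$, the error of Algorithm 1 is at most*
$$\frac{432\,\Gamma(a)}{n}+5r\exp\Big(-\frac{n}{12\operatorname{Tr}C_r^{-1}}\Big).\tag{7}$$
*For fixed $r$ and $\gamma$, it is at most $(1+o(1))\Gamma(a)/n$, uniformly in $d$ and $a\in\mathcal A_\gamma$.*

The constants in Eq. (7) are not optimized. On $\mathcal A_\gamma$, interlacing gives $\operatorname{Tr}C_k^{-1}\le k/\gamma$. Using $e^{-x}\le1/x$, Eq. (7) is then at most $276r^2/(\gamma n)$, which gives the upper bound in Theorem 1.

### B. Optimality

Before normalization, the input $\bigotimes_i|a_i\rangle^{\otimes n}$ is a holomorphic function of the vectors $a_i$. A Stinespring isometry preserves this property. The target is not holomorphic, because projections involve complex conjugates. The next lemma turns this mismatch into an error bound.

Write $\partial_i=\partial/\partial z_i$ and $\bar\partial_i=\partial/\partial\bar z_i$. For a smooth family $T(z)$ of rank-one projectors, define
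$$D_i=(\bar\partial_iT)\,T,\qquad\mathcal D=\sum_i\|D_i\|^2.\tag{8}$$

**Lemma 3.** *Let $\psi(z)$ be a nowhere vanishing holomorphic vector on an open set $\Omega\subset\mathbb C^p$, and let $T(z)$ be a smooth rank-one projector on $\Omega$. For a channel $\mathcal E$, put*
$$\mathrm{err}(z)=1-\operatorname{Tr}[T\,\mathcal E(\psi\psi^\dagger)]/\|\psi\|^2 .$$
*Let $d\pi=e^{-g}dz$, with $g$ smooth and real. Let $\chi:\Omega\to[0,1]$ be smooth and supported in a compact set $K\subset\Omega$. Suppose that the complex Hessian of $\log\|\psi\|^2+g$ is at most $L\cdot I$ on $K$, where $L\ge0$. Then*
$$\Big(\int\chi\,\mathcal D\,(1-\mathrm{err})\,d\pi\Big)^2\le\int_K\mathrm{err}\,d\pi\;\cdot\int\Big(L\chi^2\mathcal D+\sum_{i,j}\|\bar\partial_j(\chi D_i)\|^2\Big)d\pi.\tag{9}$$

The proof is in Appendix D. In our setting $L\approx n$, so the lemma gives an error of at least about $\mathcal D/n$. We take as coordinates the entries of a full-column-rank matrix $X\in\mathbb C^{d\times r}$, whose normalized columns are the inputs. Let $X_k$ consist of its first $k$ columns. The derivatives of the target are computed in Appendix E.

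**Lemma 4.** *For $T(X)=|\theta\rangle\langle\theta|$, we have $\mathcal D=\sum_{k<r}\operatorname{Tr}(X_k^\dagger X_k)^{-1}$. If $d=r$ and $\sigma_{\min}^2(X)\ge\gamma$, then with $B=r^2/\gamma$,*
$$\mathcal D\le B/2,\qquad\sum_{i,j}\|\bar\partial_jD_i\|^2\le9B^2.\tag{10}$$

Thus $\mathcal D=\Gamma$ when the columns are unit vectors. Appendix F deduces the following from two choices of $\pi$.

**Theorem 4.** *(a) For every linearly independent input $a$ and every neighborhood $U$ of $a$,*
$$\liminf_{n\to\infty}\;n\,\inf_{\mathcal E}\sup_{b\in U}\mathrm{err}(\mathcal E,b)\ge\Gamma(a).$$

*(b) There are absolute constants $c,\epsilon_0>0$ with the following property. Let $d\ge r\ge3$, $0<\gamma\le1/4$ and $0<\epsilon\le\epsilon_0$. Every channel with error at most $\epsilon$ on $\mathcal A_\gamma$ has $n\ge c\,r^2/(\gamma\epsilon)$.*

Theorems 3 and 4 together prove Theorems 1 and 2.

## III. Applications

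We now return to the read-out setting of Ref. [1], in which the states $|a_i\rangle$ are normalized rows of a real matrix $A$.

### A. Testing the row-space assumption

The read-out protocol assumes that an unknown state lies in the span of the selected rows. A single shape measurement tests this assumption.

**Corollary 1.** *Take $n$ copies of each of $|a_1\rangle,\dots,|a_k\rangle$ and one further register. Measure their joint shape, and raise a flag if it has $k+1$ rows. The POVM element of the flag on the further register is exactly*
$$p\,(I-\Pi_k),\qquad\text{where}\quad p\ge1-\frac{\operatorname{Tr}C_k^{-1}}{n+1}.\tag{11}$$

*Proof.* Call this element $M$. It is positive and has zero expectation on $S_k$, so $M\Pi_k=0$. By Lemma 1(b), every unit vector $|t\rangle\perp S_k$ satisfies $\langle t|M|t\rangle=p$, where $p=1-\mathbb E\,q_k(\lambda)$ and $\lambda$ is the shape of the $kn$ copies. Hence $M=p(I-\Pi_k)$, and Lemma 2 bounds $p$. ∎

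A state in the span is never flagged. For $k=1$ this is the test of Ref. [7]. For general $k$, error $\epsilon$ needs at most $k/(\gamma\epsilon)$ copies of each state, a factor $1/\gamma$ fewer than the route through density-matrix exponentiation.

### B. Exact adaptive row sampling

The QGSP selects its next row $A_j$ with probability proportional to $\|(I-\Pi_k)A_j\|^2$. In Ref. [1] this is done with approximate reflections, and a perturbation analysis controls the resulting bias. The bias can be removed entirely.

**Corollary 2.** *Suppose that $k<\operatorname{rank}A$ independent rows have been selected, and let $n\ge2\operatorname{Tr}C_k^{-1}$. The next index can be drawn from exactly the QGSP distribution in an expected number of trials at most $2\|A\|_F^2/\|A(I-\Pi_k)\|_F^2$. A trial uses $n$ copies of each selected row and one copy of $\sum_j\|A_j\|\,|j\rangle|A_j\rangle/\|A\|_F$.*

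*Proof.* Apply Corollary 1 to the second register of this state and measure the first. The flag and the index $j$ occur together with probability $p\|(I-\Pi_k)A_j\|^2/\|A\|_F^2$. The factor $p\ge1/2$ does not depend on $j$. ∎

## IV. Conclusion and discussion

We have determined the cost of the Gram-Schmidt process on unknown states. It is independent of the dimension, of order $r^2/(\gamma\epsilon)$ copies per state in the worst case, and governed at high accuracy by $\sum_{k<r}\operatorname{Tr}C_k^{-1}$. This sum arises in the algorithm from the dual Pieri rule, and in the lower bound as the squared antiholomorphic derivative of the Gram-Schmidt map.

The algorithm applies to real inputs, but our lower bounds use complex perturbations. We do not determine the optimal cost under a promise that all inputs are real. The lower bounds also concern trace-preserving channels, and do not cover the fidelity conditioned on a rare successful outcome. Finally, Lemma 3 applies to any smooth orthonormalization rule, such as the symmetric one. It would be interesting to know for which rules its bound is attained by an efficient, dimension-independent algorithm.

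## Appendix A: Proof of Lemma 1

Put $S'=S\oplus\mathbb C|t\rangle$. The operator $\mathcal N$ commutes with permutations and with $\Pi_o=I-|t\rangle\langle t|_o$, which gives the commutation claims.

The range of $P_\nu^{\mathcal I}$ is the irreducible $U(S')$-module $V_\nu$ tensored with a multiplicity space. Both $R_\nu$ and $\Pi_o$ act trivially on the latter. We may therefore work in $V_\nu\otimes S'$, where $R_\nu$ projects onto $V_{\nu+\mathbf e_{k+1}}$.

We use the branching rule and one Clebsch-Gordan coefficient [21]. Under $U(S)$, the module $V_\nu$ is a multiplicity-free sum of components $V_\nu[\omega]$, indexed by the integer sequences with $\nu_j\ge\omega_j\ge\nu_{j+1}$ for $j\le k$. For a unit vector $v\in V_\nu[\omega]$,
$$\|R_\nu(v\otimes t)\|^2=c_\omega:=\prod_{j=1}^k\frac{\omega_j-\nu_{k+1}+k-j}{\nu_j-\nu_{k+1}+k-j+1}.\tag{A1}$$
Vectors in $S^{\otimes\mathcal I}$ have $\nu_{k+1}=0$ and $\omega=\nu$. This proves (b).

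Every $\omega$ that occurs in $V_{\nu+\mathbf e_{k+1}}$ also occurs in $V_\nu$. By Schur's lemma, $R_\nu$ maps $V_\nu[\omega]\otimes t$ onto $V_{\nu+\mathbf e_{k+1}}[\omega]$ as $\sqrt{c_\omega}$ times a unitary. Hence $R_\nu\Pi_oR_\nu$ equals $1-c_\omega$ on the latter component. On that component $\mathcal N$ has the value
$$u=1+\nu_{k+1}+\sum_{j\le k}(\nu_j-\omega_j)\ge1.$$

With $h_j=\nu_j+k-j+1$, the $j$-th numerator in Eq. (A1) is nonnegative and at least $h_j-u$. The $j$-th denominator is at most $h_j$. Thus $c_\omega\ge\phi(u)$, where
$$\phi(x)=\prod_{j\le k}\max\{0,\,1-x/h_j\}.$$
This is a product of nonnegative, nonincreasing convex functions, so it is convex. Since $\phi(0)=1$ and $\phi(1)=1-q_k(\nu)$, we get $\phi(u)\ge1-u\,q_k(\nu)$ for $u\ge1$. This proves (a). ∎

## Appendix B: Proof of Lemma 2

(a) The first claim follows from $1/h_k\le q_k\le1$. Now fix all factors in Eq. (5) except $1-1/h$, and let $b\in[0,1]$ be their product. Then
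$$H_k=\frac h{(1-b)h+b},\qquad\frac{dH_k}{dh}=\frac b{((1-b)h+b)^2}\in[0,1]\quad\text{for }h\ge1.$$
A box added below row $k$ has no effect.

(b) Write $H=H_k(\lambda)$. We prove that for every integer $s\ge1$,
$$\mathbb E\,\frac1{H(H+1)\cdots(H+s-1)}\le\eta^s.\tag{B1}$$
The case $s=1$ is the first claim. For the second, take $s=\lceil x\rceil$, so that $x+s-1\le2x$. Markov's inequality then gives $\Pr[H\le x]\le(2x\eta)^s\le3^{-s}\le e^{-x}$.

Let $f_\lambda$ be the number of standard tableaux of shape $\lambda$, and put $w_\lambda=f_\lambda/|\lambda|!$. The branching rule for the symmetric group gives $\sum_\nu w_\nu=w_\lambda$, summed over all ways of adding one box to $\lambda$. If $\lambda$ has exactly $k$ rows, its first-column hook lengths are $h_j-1$. The hook formula then gives $w_{\lambda+\mathbf e_{k+1}}=(1-q_k(\lambda))w_\lambda$. If $\lambda$ has fewer rows, no box can be added to row $k+1$, and $q_k(\lambda)=1$. In both cases, the additions within the first $k$ rows have total weight $w_\lambda/H$.

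Iterating and using (a), we obtain
$$\sum_\nu f_{\nu/\lambda}\,w_\nu\ge\frac{w_\lambda}{H(H+1)\cdots(H+s-1)}.\tag{B2}$$
Here $\nu$ runs over partitions of $|\lambda|+s$ with at most $k$ rows, and $f_{\nu/\lambda}$ counts the chains of single-box additions from $\lambda$ to $\nu$.

Put $N=\sum_in_i$ and $\mathbf n!=\prod_in_i!$. Consider the operator $M_z=\sum_iz_i|a_i\rangle\langle a_i|$ on $S_k$. It is similar to $\operatorname{diag}(z)C_k$, so
$$\operatorname{Tr}M_z=\sum_iz_i,\qquad\operatorname{Tr}M_z^{-1}=\sum_i\frac{(C_k^{-1})_{ii}}{z_i},\qquad\det M_z=\det C_k\prod_iz_i.$$
Let $\mathsf s_\lambda$ be the character of $GL(k)$ with highest weight $\lambda$. Schur-Weyl duality gives $\operatorname{Tr}(P_\lambda M_z^{\otimes N})=f_\lambda\mathsf s_\lambda(M_z)$. Extracting the coefficient of $z^{\mathbf n}=\prod_iz_i^{n_i}$ yields
$$\Pr[\lambda]=\mathbf n!\;w_\lambda\,[z^{\mathbf n}]\,\mathsf s_\lambda(M_z).\tag{B3}$$
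In particular, $\mathsf s_\lambda(M_z)$ has nonnegative coefficients. The same holds for highest weights with negative entries, whose characters are obtained by dividing by a power of $\det M_z$.

The Pieri rule for the dual representation states that $\mathsf s_\nu(M)\operatorname{Tr}M^{-1}=\sum_j\mathsf s_{\nu-\mathbf e_j}(M)$, summed over those $j\le k$ for which $\nu-\mathbf e_j$ is nonincreasing. Apply it $s$ times and discard the weights with a negative entry. This gives, coefficient by coefficient,
$$\sum_{\lambda\vdash N}f_{\nu/\lambda}\,\mathsf s_\lambda(M_z)\le\mathsf s_\nu(M_z)\,(\operatorname{Tr}M_z^{-1})^s.\tag{B4}$$
Finally, $\sum_\nu w_\nu\mathsf s_\nu(M_z)=(\sum_iz_i)^{N+s}/(N+s)!$. By Eqs. (B2)–(B4), the left side of Eq. (B1) is at most
$$\mathbf n!\,[z^{\mathbf n}]\,\frac{(\sum_iz_i)^{N+s}}{(N+s)!}\Big(\sum_i\frac{(C_k^{-1})_{ii}}{z_i}\Big)^s=\sum_{|\beta|=s}\binom s\beta\prod_i\frac{n_i!\,\big((C_k^{-1})_{ii}\big)^{\beta_i}}{(n_i+\beta_i)!}\le\eta^s.$$
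The last step uses $n_i!/(n_i+\beta_i)!\le(n_i+1)^{-\beta_i}$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathrm{err}_\ell$ be the infidelity of output $\ell$ with $|t_\ell\rangle$. The projectors $|t_\ell\rangle\langle t_\ell|$ act on different registers, so the total error is at most $\sum_\ell\mathrm{err}_\ell$. Outputs are untouched after their removal, and $\mathrm{err}_1=0$.

Fix a round $\ell=k+1\ge2$. Write $Z=Z_\ell$, $t=t_\ell$, $q=q_k$ and $\eta_j=\operatorname{Tr}C_j^{-1}/(n+1)$. The $\eta_j$ are nondecreasing in $j$, and $r\eta_r\le10^{-5}$ by assumption. Let $\mu$ be the shape at the start of the round. Let $\tau$ be the number of copies added when row $\ell$ appears, with $\tau=\infty$ if it never does.

We use the following observation twice. The shape of *all* copies of $a_1,\dots,a_k$, including the earlier outputs, together with any fixed number of copies of $a_\ell$, commutes with every measurement operator applied up to the start of the round. Its distribution is therefore the one in Lemma 2.

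**The initial pool.** Let $\lambda$ be the shape of the pool together with the $k$ earlier outputs. It is obtained from $\mu$ by adding $k$ boxes, so $H_k(\lambda)\le H_k(\mu)+k$. Equivalently, $q(\mu)\le q(\lambda)(1+k\,q(\mu))$. Define the event $\mathcal G=\{q(\mu)\le12\eta_k\}$. Since $k\le1/(12\eta_k)$, Lemma 2 gives
$$\Pr[\mathcal G^c]\le e^{-1/(6\eta_k)},\qquad\mathbb E[q(\mu);\mathcal G]\le\eta_k(1+12k\eta_k).\tag{C1}$$

**The error in terms of the stopping time.** Fix $1\le m\le n$, put $\sigma=\min(\tau,m)$, and condition on all outcomes up to and including $\mu$. Let $\mathcal N_j$ count the registers in state $|t\rangle$ among the initial pool and the first $j$ copies of $a_\ell$.

If $\tau=j$, the state lies in the range of $R_\nu$ for the preceding shape $\nu\supseteq\mu$. The output register lies in $S_\ell$, so its infidelity is the expectation of $\Pi_k$ on it. By Lemmas 1(a) and 2(a), this is at most $q(\mu)\langle\mathcal N_j\rangle$.

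The observable $\mathcal N_n$ commutes with all measurements of the round. Its expectation, averaged over their outcomes, therefore remains $nZ^2$. At time $\sigma$, the last $n-\sigma$ copies are untouched and contribute $Z^2$ each. It follows that $\mathbb E\langle\mathcal N_\sigma\rangle=Z^2\,\mathbb E\sigma$. Removing the conditioning, we obtain
$$\mathrm{err}_\ell\le\Pr[\mathcal G^c]+\Pr[\mathcal G,\tau>m]+Z^2\sum_{j=0}^{m-1}\mathbb E[q(\mu);\mathcal G,\tau>j].\tag{C2}$$

**The tail of the stopping time.** Let $0\le j\le n$ satisfy $y:=(j+1)Z^2\le1/\eta_\ell$. We claim that
$$\Pr[\mathcal G,\tau>j]\le3e^{-y/12}.\tag{C3}$$
This is trivial for $y<12$, so assume $y\ge12$. Put $s=\lfloor y/12\rfloor\ge y/24$.

After $\mu$ has been measured, consider the following experiment on the pool, the $k$ earlier outputs and $j$ copies of $a_\ell$.

1. Measure the total number $u$ of these registers that are in state $|t\rangle$.
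2. Measure the shape $\nu^{(0)}$ of the pool together with the $j$ copies.
3. Add the earlier outputs one at a time, measuring the shapes $\nu^{(1)},\dots,\nu^{(k)}$.

All these observables commute. Since shapes of nested sets are nested, $\Pr[\mathcal G,\tau>j]=\Pr[\mathcal G,\nu^{(0)}_\ell=0]$. We cover the latter event by three cases.

First, $u$ is binomial with mean $jZ^2\le y$. The Chernoff bound gives $\Pr[u>2y]\le e^{-y/3}$.

Second, $\nu^{(k)}$ has the distribution in Lemma 2 for $\ell$ states with copy numbers $(n,\dots,n,j)$. By Eq. (1), its parameter $\eta$ is at most $\eta_\ell+1/y\le2/y$. If $\nu_\ell^{(k)}<s$, then $H_\ell(\nu^{(k)})\le s\le y/12$. This has probability at most $e^{-y/12}$.

In the remaining case, $\mathcal G$ holds, $u\le2y$, and at least $s$ of the $k$ returned outputs add a box to row $\ell$. An output that has not yet been returned still lies in $S_k$. Hence, whenever a register $o$ is returned, the state is fixed by $\Pi_o$, and the count $\mathcal N$ in Lemma 1 equals $u$. Conditionally on the past, the new box goes to row $\ell$ with probability at most $u\,q(\mu)\le24y\eta_k$. This case therefore has probability at most
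$$\binom ks(24y\eta_k)^s\le\Big(\frac{24e\,k\,y\,\eta_k}s\Big)^s\le(576e\,k\eta_k)^s\le e^{-2s}\le e^{-y/12}.$$
Adding the three cases proves Eq. (C3).

**The finite bound.** Choose $m+1=\lfloor1/(\eta_\ell Z^2)\rfloor$. Then $m\ge1$, and $m\le n$ because $\eta_\ell\ge1/((n+1)Z^2)$. Equation (C3) applies to all $j\le m$, and $(m+1)Z^2\ge1/\eta_\ell-1$. Thus the first two terms of Eq. (C2) sum to at most $5e^{-1/(12\eta_\ell)}$.

For any integer $j_0\ge0$, the terms with $j\ge j_0$ in Eq. (C2) contribute at most
$$36\,\eta_kZ^2\sum_{j\ge j_0}e^{-(j+1)Z^2/12}\le432\,\eta_k\,e^{-j_0Z^2/12}.\tag{C4}$$
Taking $j_0=0$ and summing over the rounds proves Eq. (7).

**The leading constant.** Let $W$ project onto shapes with at most $k$ rows for the initial pool together with $j$ copies of $a_\ell$. Let $W_i$ be the corresponding projector for the initial pool and the $i$-th copy alone, so that $W\le W_i$. Expand
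$$a_\ell^{\otimes j}=(\Pi_ka_\ell)^{\otimes j}+Z\sum_{i=1}^j(\Pi_ka_\ell)^{\otimes(i-1)}\otimes t\otimes a_\ell^{\otimes(j-i)}.$$
Tensor this with the state of the pool and apply $W$. By $W\le W_i$ and Lemma 1(b), each term in the sum has norm at most $\sqrt{q(\mu)}$ afterwards. Hence
$$\Pr[\tau>j\mid\mu]\le\big((1-Z^2)^{j/2}+j\sqrt{q(\mu)}\big)^2.$$
By Eq. (C1) and $Z^2\sum_{j\ge0}(1-Z^2)^j=1$, the terms with $j<j_0$ in Eq. (C2) contribute at most
$$\eta_k(1+12k\eta_k)\big(1+j_0^2\sqrt{12\eta_k}+12j_0^3\eta_k\big).\tag{C5}$$
On $\mathcal A_\gamma$ we have $Z^2\ge\gamma$ and $1/(n+1)\le\eta_k\le\eta_\ell\le r/(\gamma n)$. With $j_0=\lceil n^{1/8}\rceil$, Eqs. (C2), (C4) and (C5) give $\mathrm{err}_\ell\le(1+o(1))\eta_k$, where the $o(1)$ depends only on $n,r,\gamma$. Summing over the rounds completes the proof. ∎

## Appendix D: Proof of Lemma 3

Let $V$ be a Stinespring isometry of $\mathcal E$, and extend output operators by the identity on the environment. The vector $F=V\psi$ is holomorphic. Put $\varphi=\log\|\psi\|^2+g$, and define
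$$(u,v)=\int\langle u,v\rangle\,e^{-\varphi}dz,\qquad G=(I-T)F,\qquad u_i=\chi D_iF.$$
Pointwise, $\|G\|^2=\mathrm{err}\cdot\|\psi\|^2$ and $\bar\partial_iG=-(\bar\partial_iT)F$.

Differentiating $T^2=T$ gives $D_i=(I-T)\bar\partial_iT$. Since $T$ has rank one, $D_i^\dagger D_i=\|D_i\|^2T$. Therefore
$$-\sum_i(u_i,\bar\partial_iG)=\sum_i\int\chi\|D_iF\|^2e^{-\varphi}dz=\int\chi\,\mathcal D\,(1-\mathrm{err})\,d\pi.\tag{D1}$$
The formal adjoint of $\bar\partial_i$ is $-\delta_i$, where $\delta_i=\partial_i-\partial_i\varphi$. The left side of Eq. (D1) thus equals $(v,G)$, where $v=\sum_i\delta_iu_i$ is supported in $K$. By the Cauchy-Schwarz inequality, its square is at most $(v,v)\int_K\mathrm{err}\,d\pi$.

To bound $(v,v)$, use $\bar\partial_i\delta_j=\delta_j\bar\partial_i-\bar\partial_i\partial_j\varphi$ and integrate by parts twice, as in Ref. [16]:
$$\begin{aligned}(v,v)&=\sum_{i,j}\big(u_i,(\bar\partial_i\partial_j\varphi)\,u_j\big)+\sum_{i,j}(\bar\partial_ju_i,\bar\partial_iu_j)\\&\le L\sum_i(u_i,u_i)+\sum_{i,j}(\bar\partial_ju_i,\bar\partial_ju_i).\end{aligned}$$
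Because $F$ is holomorphic, $\bar\partial_ju_i=\bar\partial_j(\chi D_i)F$. Finally, $\|F\|^2e^{-\varphi}=e^{-g}$, and Eq. (9) follows. ∎

## Appendix E: Proof of Lemma 4

Put $Y_k=X_k(X_k^\dagger X_k)^{-1}$, so that $\Pi_k=Y_kX_k^\dagger$ and $\|Y_k\|_F^2=\operatorname{Tr}(X_k^\dagger X_k)^{-1}$. Let $E_i=\bar\partial_iX_k^\dagger$, with $k$ understood from the adjacent factors. The nonzero $E_i$ are exactly the $k\times d$ matrix units, so
$$\sum_i\|ME_iM'\|_F^2=\|M\|_F^2\,\|M'\|_F^2\tag{E1}$$
for all $M,M'$ of compatible sizes. Direct differentiation gives $\bar\partial_iY_k=-Y_kE_iY_k$, and hence
$$\bar\partial_i\Pi_k=Y_kE_i(I-\Pi_k),\qquad\bar\partial_j\bar\partial_i\Pi_k=-(Y_kE_jY_kE_i+Y_kE_iY_kE_j)(I-\Pi_k).\tag{E2}$$

We have $T=\bigotimes_\ell T_\ell$ with $T_\ell=\Pi_\ell-\Pi_{\ell-1}$. By Eq. (E2), with $Y_0=0$,
$$\xi_{i\ell}:=(\bar\partial_iT_\ell)\,t_\ell=-Y_{\ell-1}E_i\,t_\ell.$$
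This vector is orthogonal to $t_\ell$. The terms of
$$(\bar\partial_iT)\,\theta=\sum_\ell t_1\otimes\cdots\otimes\xi_{i\ell}\otimes\cdots\otimes t_r$$
are therefore mutually orthogonal. Equation (E1) gives $\mathcal D=\sum_\ell\|Y_{\ell-1}\|_F^2$, as claimed.

Now let $d=r$ and $\sigma_{\min}^2(X)\ge\gamma$. Then $\|Y_k\|^2\le1/\gamma$, so $\mathcal D\le B/2$. Write
$$\bar\partial_jD_i=(\bar\partial_iT)(\bar\partial_jT)+(\bar\partial_j\bar\partial_iT)\,T.$$
We bound three contributions in the norm $(\sum_{i,j}\|\cdot\|^2)^{1/2}$.

*The product of first derivatives.* The operator $\bar\partial_iT_\ell$ is the sum of the Frobenius-orthogonal parts $(\bar\partial_iT_\ell)T_\ell$ and $T_\ell\bar\partial_iT_\ell=T_\ell Y_\ell E_i(I-\Pi_\ell)$. By Eq. (E1),
$$\sum_i\|\bar\partial_iT_\ell\|_F^2\le\frac{\ell-1}\gamma+\frac{r-\ell}\gamma\le\frac r\gamma.$$
Since $\operatorname{Tr}(T_\ell\bar\partial_iT_\ell)=0$, the terms in the Leibniz expansion of $\bar\partial_iT$ are Frobenius-orthogonal. Thus $\sum_i\|\bar\partial_iT\|_F^2\le B$, and this contribution is at most $B$.

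*Second derivatives on different tensor factors.* Applied to $\theta$, these terms replace $t_\ell,t_{\ell'}$ by $\xi_{i\ell},\xi_{j\ell'}$. Different unordered pairs $\{\ell,\ell'\}$ give orthogonal vectors. For fixed $i,j$, their sum has squared norm at most $2\|D_i\|^2\|D_j\|^2$. This contribution is at most $\sqrt2\,\mathcal D\le B$.

*Second derivatives on the same tensor factor.* Equations (E1) and (E2) give $\sum_{i,j}\|(\bar\partial_j\bar\partial_iT_\ell)t_\ell\|^2\le4\|Y_{\ell-1}\|_F^4$. By the triangle inequality over $\ell$, this contribution is at most $2\mathcal D\le B$.

The total is at most $3B$, which proves Eq. (10). ∎

## Appendix F: Proof of Theorem 4

Let $x_1,\dots,x_r$ be the columns of $X$, and take $\psi(X)=\bigotimes_ix_i^{\otimes n}$ in Lemma 3. Then $\mathrm{err}(X)$ is the error in Eq. (2) on the normalized columns. The complex Hessian of $\log\|\psi\|^2=n\sum_i\log\|x_i\|^2$ is at most $n/\min_i\|x_i\|^2$ times the identity.

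(a) Fix $\delta\in(0,1)$, and let $X_0$ have columns $a_i$. Choose a small closed ball $K$ around $X_0$ such that every $X\in K$ has full column rank, has normalized columns in $U$, and satisfies
$$\min_i\|x_i\|^2\ge1-\delta,\qquad|\mathcal D-\Gamma(a)|\le\delta\,\Gamma(a).$$
Take $g$ constant with $\pi(K)=1$, and choose $\chi$ with $\int\chi\,d\pi\ge1-\delta$. These choices do not depend on $n$.

If a channel has error at most $\epsilon_n\le1$ on $U$, Eq. (9) gives
$$(1-\delta)^4\,\Gamma(a)^2(1-\epsilon_n)^2\le\epsilon_n\Big(\frac{1+\delta}{1-\delta}\,n\,\Gamma(a)+O(1)\Big),$$
where the $O(1)$ term is independent of $n$ and of the channel. Along any subsequence on which $n\epsilon_n$ is bounded, we have $\epsilon_n\to0$. Hence $\liminf n\epsilon_n\ge(1-\delta)^5\Gamma(a)/(1+\delta)$. Letting $\delta\to0$ proves (a).

(b) Restrict the inputs to a fixed $r$-dimensional subspace. The target is then supported in the tensor power of that subspace, so Lemma 4 applies with $d=r$. Put $B=r^2/\gamma$, and choose $X_0\in\mathbb C^{r\times r}$ with
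$$X_0^\dagger X_0=(1-4\gamma)\mathbf 1\mathbf 1^T+4\gamma I.$$
Its columns are unit vectors, and $\sigma_{\min}(X_0)=2\sqrt\gamma$. The matrix of its first $k$ columns has at least $k-1$ singular values equal to $2\sqrt\gamma$.

Let $K=\{X:\|X-X_0\|_F\le\sqrt\gamma/2\}$. On $K$, the column norms lie in $[3/4,5/4]$ and $\sigma_{\min}(X)\ge\frac32\sqrt\gamma$. The normalized columns therefore belong to $\mathcal A_\gamma$. Also, $X_k$ has at least $k-1$ singular values not exceeding $\frac52\sqrt\gamma$. For $r\ge3$, Lemma 4 gives
$$\frac B{60}\le\frac{2(r-1)(r-2)}{25\gamma}\le\mathcal D\le\frac B2\qquad\text{on }K.$$

Let $\pi$ be the Gaussian probability measure with density proportional to $\exp(-32B\|X-X_0\|_F^2)$. Its mean squared distance from $X_0$ is $\gamma/32$. By Markov's inequality, the ball of radius $\sqrt\gamma/4$ around $X_0$ has measure at least $1/2$. Choose a radial cutoff $\chi$ that equals one on this ball, is supported in $K$, and satisfies $\sum_j|\bar\partial_j\chi|^2=O(1/\gamma)$. Here and below, the implied constants are absolute.

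We may take $L=2n+32B$. By Eq. (10),
$$\sum_{i,j}\|\bar\partial_j(\chi D_i)\|^2\le18B^2+2\mathcal D\sum_j|\bar\partial_j\chi|^2=O(B^2).$$
If the error is at most $\epsilon\le1/2$ on $\mathcal A_\gamma$, Eq. (9) now yields
$$(B/240)^2\le\epsilon\cdot O\big(B(n+B)\big).$$
Thus $n+B\ge c_1B/\epsilon$ for an absolute constant $c_1>0$. For $\epsilon\le\epsilon_0:=\min\{1/2,\,c_1/2\}$, we conclude that $n\ge c_1r^2/(2\gamma\epsilon)$. ∎
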